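# Recovering Statistical Decidability in Linear, Non-Gaussian Causal Models with Any Number of Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

In faithful, linear, acyclic models with independent non-Gaussian noise, the ancestral relations among observed variables are identified even when other variables are hidden (Hoyer et al., 2008; Salehkaleybar et al., 2020). Genin (2021) proved that these relations can be learned in the limit, but that they are not *statistically decidable*: no consistent method keeps its error probability small at every sample size. That paper proposed three repairs to the model and left open whether any of them works. We extend its main theorem to a complete classification, covering every translation-invariant class of non-Gaussian noise laws that contains a law with a density. Ancestry is statistically verifiable iff the noise class satisfies a univariate condition that we call *separation*. It is refutable iff faithfulness holds with a positive margin. Orientation is decidable iff at least one of these conditions holds, and the whole ancestral order is decidable iff both do. In particular, two of the three repairs succeed: strong faithfulness, and bounding the noise away from the Gaussian laws, constants included. The third, excluding Gaussian components, fails. No moments are assumed, and the number of latent variables is not bounded.

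## 1 Introduction

Shimizu et al. [2006] showed that a linear, acyclic causal model with independent non-Gaussian noise (a LiNGAM) is determined by the joint law of its variables. When some variables are hidden, the model is no longer determined. If it is faithful, however, the ancestral relations among the observed variables still are [Hoyer et al., 2008, Salehkaleybar et al., 2020].

Identifiability does not say whether a conclusion drawn from a finite sample can be trusted. Genin and Mayo-Wilson [2020] call a question *statistically decidable* if some consistent method, which may suspend judgement, has a prescribed small error probability at every sample size. Such a method is free of the reversals described by Kelly and Mayo-Wilson [2010]. Orientation is decidable in unconfounded LiNGAMs. With confounders the picture changes. Genin [2021, Theorem 7.1] proves that, among faithful models with bounded total effects, the ancestry question is identified and decidable in the limit, but not decidable.

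That paper closes with three proposals for recovering decidability: strengthen faithfulness, bound the noise away from Gaussianity, or forbid Gaussian components in the noise. It conjectures that the last would succeed. Genin and Mayo-Wilson [2024] go on to study decidability and a weaker criterion, progressive solvability, for non-Gaussian noise and for noise without Gaussian components. Their paper is the closest precedent for what we say about the third proposal. Other recent work recovers confounded structure from higher cumulants, in some cases without knowing the number of confounders [Schkoda et al., 2024, Chen et al., 2025, Cai and Hara, 2026]. These methods need moments and, to our knowledge, carry no error bound valid at every sample size.

We settle all three proposals as cases of one theorem. Fix a class $\mathcal N$ of admissible noise laws and a faithfulness margin $\tau\ge0$. Call $\mathcal N$ *separated* if no linear combination of independent $\mathcal N$-variables splits into two independent parts, one a Gaussian limit of $\mathcal N$-variables and the other a limit of such linear combinations. Table 1 summarizes the result.

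Table 1: Ancestry with Any Number of Latent Confounders

| | **Ordinary faithfulness** ($\tau=0$) | **Strong faithfulness** ($\tau>0$) |
|---|---|---|
| **$\mathcal N$ not separated** | ancestry neither verifiable nor refutable; orientation undecidable | ancestry refutable, not verifiable; orientation decidable |
| **$\mathcal N$ separated** | ancestry verifiable, not refutable; orientation decidable | whole ancestral order decidable |

In every cell the order is decidable in the limit and orientation is not uniformly decidable. The theorem of Genin [2021] concerns one class in the upper-left cell.

The main difficulty is that a sequence of rival models may use more and more latent variables. The compactness arguments of Genin [2021] fix their number. Without that restriction, a limit of rival models can have infinitely many sources together with an infinitely divisible remainder, and the uniqueness theorem of Kagan et al. [1973] does not apply. Section 4 supplies the statement needed in its place. Section 5 draws the consequences for causal models, and Section 6 states and proves the classification.

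## 2 Technical Preliminaries

We write $\Rightarrow$ for weak convergence and $\mathrm{cl}$ for weak closure. **Point masses count as Gaussian**, so the Gaussian laws form a closed set. A law has a **Gaussian component** if it equals $\gamma*\mu$ for some Gaussian $\gamma$ of positive variance. We use four classical facts.

- **(F1)** (Cramér) If a sum of two independent variables is Gaussian, so are both summands.
- **(F2)** (Marcinkiewicz) If a characteristic function is the exponential of a polynomial near the origin, its law is Gaussian.
- **(F3)** If $U_n,V_n$ are independent and $(U_n+V_n)$ is tight, then $(U_n-m_n)$ and $(V_n+m_n)$ are tight for some constants $m_n$.
- **(F4)** If $\mu$ is an absolutely continuous law on $\mathbb R$, then for each $x$ the total variation distance between $\mu^{*m}$ and its translate by $x$ tends to zero as $m\to\infty$.

For (F1) and (F2) see Kagan et al. [1973] or Forré [2026, Theorems 3.20 and 3.17]. For (F3) see Parthasarathy [1967, Theorem III.2.2], and for (F4) see Thorisson [2000, Chapter 3].

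Our success criteria follow Genin and Kelly [2017] and Genin [2021]. Let $\mathcal M$ be a set of models, where each $M$ determines a law $P_M$ on $\mathbb R^p$. For $\mathcal A\subseteq\mathcal M$ put $P[\mathcal A]=\{P_M:M\in\mathcal A\}$. A **question** $\mathfrak Q$ is a finite family of disjoint subsets of $\mathcal M$, its **answers**. It is **identified** if models in different answers have different laws.

A **method** measurably maps each i.i.d. sample to an answer or to $\mathcal M$, which expresses suspension of judgement. It **errs** when its output does not contain the true model. Genin [2021] also requires decision regions to have Lebesgue-null boundaries. The methods we construct meet this requirement, and our impossibility results do not use it.

A method is **consistent** if, at every $M\in\bigcup\mathfrak Q$, the probability of outputting the true answer tends to one. The question is

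- **decidable in the limit** if it has a consistent method;
- **decidable** if, for every $\alpha\in(0,1)$, it has a consistent method that errs with probability at most $\alpha$ at every sample size and every $M\in\bigcup\mathfrak Q$;
- **uniformly decidable** if it has a method that is consistent uniformly over $\bigcup\mathfrak Q$.

A set $\mathcal A\subseteq\mathcal M$ is **verifiable** if, for every $\alpha\in(0,1)$, some method outputs $\mathcal A$ with probability tending to one when $M\in\mathcal A$, and with probability at most $\alpha$ at every sample size when $M\notin\mathcal A$. It is **refutable** if its complement is verifiable.

The next two lemmas are versions of criteria due to Dembo and Peres [1994] and Genin and Kelly [2017].

**Lemma 2.1.**

1. *If $P[\mathcal A]\cap\mathrm{cl}\,P[\mathcal M\setminus\mathcal A]=\varnothing$, then $\mathcal A$ is verifiable.*
2. *If $P[\mathcal A]\cap\mathrm{cl}\,P[\mathcal B]=\varnothing$ for all distinct answers $\mathcal A,\mathcal B$, then $\mathfrak Q$ is decidable.*
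3. *If $\mathcal M=\bigcup_{m\ge1}\mathcal M_m$ and $P[\mathcal A]\cap\mathrm{cl}\,P[\mathcal B\cap\mathcal M_m]=\varnothing$ for all $m$ and all distinct answers $\mathcal A,\mathcal B$, then $\mathfrak Q$ is identified and decidable in the limit.*

*Convergence to the true answer can be made almost sure. In (1) and (2), the bound $\alpha$ can be imposed on the probability of ever erring as the sample grows.*

*Proof of Lemma 2.1.* Choose continuous $f_k:\mathbb R^p\to[0,1]$ such that
$$\mathrm{dist}(P,Q)=\sum_{k\ge1}2^{-k}\Big|\int f_k\,dP-\int f_k\,dQ\Big|$$
metrizes weak convergence. Let $\hat P_n$ be the empirical law. The statistic $\mathrm{dist}(\hat P_n,P_M)$ has mean at most $1/(2\sqrt n)$, and changing one observation changes it by at most $1/n$. Take $r_n\to0$ with
$$r_n\ge\frac1{2\sqrt n}+\sqrt{\frac{\log(2n^2/\alpha)}{2n}}.$$
By the bounded differences inequality [McDiarmid, 1989], the statistic exceeds $r_n$ with probability at most $\alpha/(2n^2)$.

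Say that $\mathcal C\subseteq\mathcal M$ *fits* at time $n$ if $\mathrm{dist}(\hat P_n,P[\mathcal C])\le r_n$. A set containing the true model fits at all times with probability at least $1-\alpha$, and almost surely fits at all large times. If $P_M\notin\mathrm{cl}\,P[\mathcal C]$, then almost surely $\mathcal C$ fits only finitely often.

For (1), output $\mathcal A$ when its complement does not fit. For (2), output an answer when it is the only one that fits. For (3), list the pairs $(\mathcal B,m)$. Among the first $n$ pairs, find the earliest for which $\mathcal B\cap\mathcal M_m$ fits, and output its $\mathcal B$. In all other cases suspend judgement. The claims follow from the preceding paragraph; in (3), only finitely many pairs precede one that contains the true model.

Finally, these methods use countably many continuous statistics, each with at most countably many level sets of positive Lebesgue measure. Choosing $r_n$ to avoid those levels makes all boundaries null. $\square$

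**Lemma 2.2.** *Let $\mathcal A,\mathcal B$ be disjoint. Suppose $M\in\mathcal A$, $M_n\in\mathcal B$ and $P_{M_n}\to P_M$ in total variation. Then $\mathcal A$ is not verifiable, and no question having both $\mathcal A$ and $\mathcal B$ as answers is decidable.*

*Proof of Lemma 2.2.* A method that converges to $\mathcal A$ at $M$ outputs $\mathcal A$ with probability greater than $\alpha$ at some sample size $N$. The $N$-fold product laws converge in total variation. So the same holds at some $M_n$, where that output is an error. $\square$

**Lemma 2.3.** *Let $\xi$ be an absolutely continuous random vector in $\mathbb R^2$, independent of $R_n$ and $R$, where $R_n\Rightarrow R$. If the matrices $V_n$ converge to an invertible $V$, then $V_n\xi+R_n$ converges to $V\xi+R$ in total variation.*

*Proof of Lemma 2.3.* Linear maps and convolutions do not increase total variation distance. We may therefore assume that the density of $\xi$ is continuous with compact support. Then the density of $V_n\xi$ converges in $L^1$ to the density $f$ of $V\xi$. Also $\mathbb Ef(x-R_n)\to\mathbb Ef(x-R)$ for every $x$. Apply Scheffé's lemma. $\square$

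## 3 Acyclic Linear Causal Models

An **acyclic linear model** $M$ consists of finitely many variables satisfying $\mathbf X=A\mathbf X+\mathbf e$. The noise terms $e_k$ are independent, and the graph with an edge $k\to j$ whenever $A_{jk}\ne0$ is acyclic. The variables $X_1,\dots,X_p$, where $p\ge2$, are observed, and $P_M$ is their law. All others are latent. The numbering need not follow the causal order.

Write $k\rightsquigarrow j$ if there is a directed path from $k$ to $j\ne k$, and $i\circ j$ if neither $i\rightsquigarrow j$ nor $j\rightsquigarrow i$. Then $\mathbf X=B\mathbf e$, where $B=(I-A)^{-1}$ is the matrix of total effects. Its diagonal entries are one, and $B_{jk}=0$ unless $k=j$ or $k\rightsquigarrow j$.

The model is **faithful** if $B_{jk}\ne0$ whenever $k\rightsquigarrow j$. By transitivity of $\rightsquigarrow$, a faithful model satisfies
$$i\rightsquigarrow j\ \text{ and }\ B_{ik}\ne0\quad\Longrightarrow\quad B_{jk}\ne0.\tag{1}$$
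For $\tau\in[0,1]$, call a faithful model **$\tau$-faithful** if
$$|B_{jk}|\ge\tau|B_{ik}|\quad\text{for all }k\text{ and all observed }i,j\text{ with }i\rightsquigarrow j.$$
Thus $0$-faithfulness is ordinary faithfulness. By (1), each faithful model is $\tau$-faithful for some $\tau>0$. Our condition concerns total effects, whereas the strong faithfulness of Zhang and Spirtes [2003] concerns partial correlations. It holds with $\tau=\beta/c$ if $\beta\le|B_{jk}|\le c$ whenever $k=j$ or $k\rightsquigarrow j$.

A **noise class** is a translation-invariant set $\mathcal N$ of non-Gaussian laws on $\mathbb R$, at least one of which is absolutely continuous. Translation invariance just says that intercepts are unknown. For $c\in(1,\infty]$, let
$$\mathcal M(\mathcal N,\tau,c)$$
be the set of all $\tau$-faithful models whose noise laws lie in $\mathcal N$ and whose total effects satisfy $|B_{jk}|<c$. There is no bound on the number of latent variables. Superscripts select hypotheses, as in $\mathcal M^{i\rightsquigarrow j}$.

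Let $\mathrm{span}\,\mathcal N$ be the set of laws of nonempty finite sums $\sum_l c_l\xi_l$, where the $c_l$ are nonzero and the $\xi_l$ are independent with laws in $\mathcal N$. This set is translation invariant, and its closure contains the point masses. We call $\mathcal N$ **separated** if
$$\gamma*\mu\notin\mathrm{span}\,\mathcal N\qquad\text{for every Gaussian }\gamma\in\mathrm{cl}\,\mathcal N\text{ and every }\mu\in\mathrm{cl}\,\mathrm{span}\,\mathcal N.$$

**Lemma 3.1.**

1. *If $\mathrm{cl}\,\mathcal N$ contains no Gaussian law, then $\mathcal N$ is separated.*
2. *If $\mathrm{cl}\,\mathcal N$ contains no point mass and no law in $\mathrm{span}\,\mathcal N$ has a Gaussian component, then $\mathcal N$ is separated.*
3. *If $\mathrm{cl}\,\mathcal N$ contains a point mass, then $\mathcal N$ is not separated.*
4. *The class of laws having no Gaussian component and a density bounded by $1/2$ is not separated.*

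*Proof of Lemma 3.1.* Parts (1)–(3) follow from the definition. Let $\mathcal N$ be the class in (4). Compactly supported laws have no Gaussian component, so truncation shows that $N(0,1)\in\mathrm{cl}\,\mathcal N$. Truncation followed by rescaling shows that every law with a bounded density lies in $\mathrm{cl}\,\mathrm{span}\,\mathcal N$.

We use a classical example [Linnik and Ostrovskii, 1977]. Let $\phi_v$ be the $N(0,v)$ density, and let $\xi,\xi'$ be independent with density $x^2\phi_1(x)$. This density is continuous, is less than $1/2$, and vanishes at zero. A law with a Gaussian component has a continuous, strictly positive density. Hence the law of $\xi$ lies in $\mathcal N$.

The characteristic function of $\xi+\xi'$ is $(1-t^2)^2e^{-t^2}$. Now $(1-t^2)^2e^{-vt^2/2}$ is the Fourier transform of
$$\phi_v(x)\Big[1+\frac{2(y^2-1)}v+\frac{y^4-6y^2+3}{v^2}\Big],\qquad y=x/\sqrt v.$$
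At $v=2$ the bracket is the strictly positive quartic $(y^4-2y^2+3)/4$. It therefore remains positive for some $v<2$. For that $v$, the law of $(\xi+\xi')/\sqrt{2-v}$ is $N(0,1)*\mu$, where $\mu$ has a bounded density. $\square$

Our counterexamples will be specified as sums of vectors times noise terms. The next lemma turns such sums into models. It also holds with the two coordinates exchanged.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_d$ be independent with laws in $\mathcal N$. Let $v_k=(x_k,y_k)\in[-1,1]^2$, with $v_1=(1,\beta)$ and $v_2=(0,1)$. There is a model with noise laws in $\mathcal N$, total effects in $[-1,1]$ and $(X_1,X_2)=\sum_kv_k\xi_k$, such that:*

1. *if $\beta=0$, it is $1$-faithful and $1\circ2$;*
2. *if every $y_k\ne0$, it is faithful and $1\rightsquigarrow2$; it is $1$-faithful if also $|y_k|\ge|x_k|$ for all $k$.*

*Proof of Lemma 3.2.* Introduce latent roots $L_k=\xi_k$ for $k\ge3$, and set
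$$X_1=\xi_1+\sum_{k\ge3}x_kL_k,\qquad X_2=\beta X_1+\xi_2+\sum_{k\ge3}(y_k-\beta x_k)L_k.$$
Let $X_3,\dots,X_p$ be isolated, with one fixed law from $\mathcal N$. The total effects of $L_k$ on $X_1$ and $X_2$ are $x_k$ and $y_k$. The claims can now be read off. $\square$

## 4 Limits of Linear Mixtures

Kagan et al. [1973, Chapter 10] show that two finite representations of a random vector as a mixture of independent sources have the same non-Gaussian directions. We need this conclusion when one representation is replaced by a convergent sequence of representations of unrestricted length.

**Theorem 4.1.** *Let $Y=\sum_{k=1}^da_kS_k$, where $d\ge1$, the $S_k$ are independent, and the $a_k$ are pairwise non-proportional unit vectors in $\mathbb R^2$. For each $n$ let $Y_n=\sum_{j=1}^{J_n}b_{nj}T_{nj}$, where $J_n<\infty$, the $T_{nj}$ are independent, and the $b_{nj}$ are unit vectors. Suppose $Y_n\Rightarrow Y$.*

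1. *Suppose $b_{n1}=b$ for all $n$, where $b$ is proportional to no $a_k$. If $T_{n1}-m_n\Rightarrow T$ for some constants $m_n$, then $T$ is Gaussian.*
2. *If all the $b_{nj}$ lie outside a fixed neighborhood of $\{a_1,-a_1\}$, then $S_1$ is Gaussian.*

Classical relatives of this statement are the Darmois–Skitovich theorems for infinite linear forms of Ramachandran [1967] and Ibragimov [2013]. They concern a single series and two directions $a_k$, and they restrict ratios of coefficients. Our use of positively weighted sums of log-characteristic functions comes from that literature and from Linnik's theory of $\alpha$-decompositions [Linnik and Ostrovskii, 1977].

The proof is in the Appendix. Its idea is to damp each limiting source by a factor that vanishes in the directions $a_k$. The sum of the damped sources turns out to have all moments, although the original sources may have none. Its cumulants vanish along an arithmetic progression. Together with related identities along the other progressions, this forces the sum to be Gaussian.

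## 5 The Topology of Ancestry

For distinct observed $i,j$ we have
$$(X_i,X_j)=\sum_k(B_{ik},B_{jk})\,e_k.\tag{2}$$
If $i\not\rightsquigarrow j$, the vector multiplying $e_i$ is $(1,0)$. If $i\rightsquigarrow j$ and the model is faithful, then by (1) no nonzero vector in (2) is proportional to $(1,0)$. This observation underlies the identifiability proofs of Salehkaleybar et al. [2020] and Genin [2021].

To apply Theorem 4.1 to (2), discard zero vectors and absorb lengths into the sources. In the limit model, also merge terms whose vectors are proportional. In the next two lemmas, $M$ and $M_n$ are acyclic linear models subject only to the stated assumptions.

**Lemma 5.1.** *Suppose $P_{M_n}\Rightarrow P_M$, where $M$ is faithful, $i\rightsquigarrow j$ in $M$, and $i\not\rightsquigarrow j$ in every $M_n$. Then there are constants $m_n$, a Gaussian law $\gamma$ and a law $\mu$ such that $X_i(M)$ has law $\gamma*\mu$ and, along a subsequence,*
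$$e_i(M_n)-m_n\Rightarrow\gamma,\qquad X_i(M_n)-e_i(M_n)+m_n\Rightarrow\mu.$$
*In particular, the noise laws of these models cannot all lie in one separated class.*

*Proof of Lemma 5.1.* The variables $e_i(M_n)$ and $X_i(M_n)-e_i(M_n)$ are independent, and their sum converges in law. By (F3), suitable translates converge along a subsequence to laws $\gamma$ and $\mu$ whose convolution is the law of $X_i(M)$.

In $M_n$ the source $e_i$ has direction $(1,0)$, and in $M$ no source does. By Theorem 4.1(1), $\gamma$ is Gaussian. If all noise laws lie in a noise class $\mathcal N$, then $\gamma\in\mathrm{cl}\,\mathcal N$, $\mu\in\mathrm{cl}\,\mathrm{span}\,\mathcal N$ and $\gamma*\mu\in\mathrm{span}\,\mathcal N$. $\square$

**Lemma 5.2.** *Let $\tau>0$. Suppose $P_{M_n}\Rightarrow P_M$, where every $M_n$ is $\tau$-faithful with $i\rightsquigarrow j$, and $e_i(M)$ is non-Gaussian. Then $i\rightsquigarrow j$ in $M$.*

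*Proof of Lemma 5.2.* Otherwise $M$ has a merged source $S_1$ in direction $a_1=(1,0)$, with $e_i(M)$ as an independent summand. By (F1), $S_1$ is non-Gaussian. But every vector $(x,y)$ in the representation (2) of $M_n$ satisfies $|y|\ge\tau|x|$. This contradicts Theorem 4.1(2). $\square$

The next lemma shows that separation cannot be weakened in Lemma 5.1. Its rotation of two Gaussian variables is taken from Genin [2021, Lemma 6.2]. The additional task is to keep every noise term inside the prescribed class.

**Lemma 5.3.** *Suppose $\mathcal N$ is not separated, and let $c>1$. There is $M\in\mathcal M(\mathcal N,1,c)^{1\rightsquigarrow2}$ whose law is a total variation limit both of laws from $\mathcal M(\mathcal N,1,c)^{1\circ2}$ and of laws from $\mathcal M(\mathcal N,0,c)^{2\rightsquigarrow1}$.*

*Proof of Lemma 5.3.* First suppose that $\mathrm{cl}\,\mathcal N$ contains no point mass. Choose $\gamma,\mu$ witnessing the failure of separation, translated so that $\gamma=N(0,\sigma^2)$. There are variables $\eta_n\Rightarrow\gamma$ with laws in $\mathcal N$. There are also linear combinations $U,W_n$ of independent $\mathcal N$-variables such that $U$ has law $\gamma*\mu$ and $W_n\Rightarrow\mu$.

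The coefficients in the $W_n$ are uniformly bounded. For if, along a subsequence, $W_n$ had a summand $c_n\zeta_n$ with $|c_n|\to\infty$, then (F3) would give $\zeta_n-m_n/c_n\Rightarrow0$. That would put a point mass in $\mathrm{cl}\,\mathcal N$.

Replace each of $U$ and $W_n$ by $m^{-1/2}$ times a sum of $m$ independent copies, and change $\mu$ accordingly. This leaves $\gamma$ unchanged. For large $m$, all coefficients then lie in $[-1,1]$.

Let $\xi_1,\xi_2$ have an absolutely continuous law in $\mathcal N$. Primes denote copies, and all variables in each of the following sums are independent:
$$\mathbf O=(1,1)\xi_1+(0,1)\xi_2+(1,1)U+(1,-1)U',$$
$$\mathbf O_n(t)=(1,1)\xi_1+(t,1)\xi_2+(1,1)W_n+(1,-1)W_n'+(1,0)(\eta_n+\eta_n')+(t,1)(\eta_n''+\eta_n''').$$
If $Z,Z'$ are independent with law $\gamma$, then $(1,1)Z+(1,-1)Z'$ has law $N(0,2\sigma^2I)$. For $t=0$ or $t=1/n$, this is also the limit law of the terms involving $\eta_n$ and its copies. By Lemma 2.3, both $\mathbf O_n(0)$ and $\mathbf O_n(1/n)$ converge to $\mathbf O$ in total variation.

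Expand the linear combinations into their individual noise terms and apply Lemma 3.2 three times.

- Realize $\mathbf O$ with $e_1=\xi_1$ and $e_2=\xi_2$. The model is $1$-faithful, with $1\rightsquigarrow2$.
- Realize $\mathbf O_n(0)$ with $e_1=\eta_n$ and $e_2=\xi_2$. The model is $1$-faithful, with $1\circ2$.
- Realize $\mathbf O_n(1/n)$ with $e_1=\eta_n$ and $e_2=\xi_1$, exchanging coordinates. Every vector has nonzero first coordinate, so the model is faithful, with $2\rightsquigarrow1$.

If $\mathrm{cl}\,\mathcal N$ does contain a point mass, take $\eta_n\Rightarrow0$ and omit $U,U',W_n,W_n'$. The same argument applies. $\square$

**Lemma 5.4.** *Let $\mathcal N$ be any noise class, and let $c>1$.*

1. *Some law from $\mathcal M(\mathcal N,0,c)^{1\circ2}$ is a total variation limit of laws from $\mathcal M(\mathcal N,0,c)^{1\rightsquigarrow2}$.*
2. *The sets $P[\mathcal M(\mathcal N,1,c)^{1\rightsquigarrow2}]$ and $P[\mathcal M(\mathcal N,1,c)^{2\rightsquigarrow1}]$ are at total variation distance zero.*

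*Proof of Lemma 5.4.* Give all noise terms one absolutely continuous law from $\mathcal N$. For (1), apply Lemmas 2.3 and 3.2 to $(1,1/n)\xi_1+(0,1)\xi_2$.

For (2), let $R_m=(1,1)U_m+(1,-1)U_m'$, where $U_m$ and $U_m'$ are each sums of $m$ further noise terms. By Lemma 3.2, the vectors
$$(1,1)\xi_1+(0,1)\xi_2+R_m\qquad\text{and}\qquad(1,1)\xi_1+(1,0)\xi_2+R_m$$
come from $1$-faithful models with opposite orientations. By (F4), the distance between $R_m$ and $x+R_m$ tends to zero for each $x\in\mathbb R^2$. Condition on $\xi_1,\xi_2$ and use dominated convergence. Both displayed vectors are then at distance $o(1)$ from $R_m$. $\square$

## 6 Main Result and Discussion

Fix distinct observed $i,j$. We consider three questions:

- the **orientation question** $\{\mathcal M^{i\rightsquigarrow j},\mathcal M^{j\rightsquigarrow i}\}$;
- the **ancestry question** $\{\mathcal M^{i\rightsquigarrow j},\mathcal M^{i\circ j},\mathcal M^{j\rightsquigarrow i}\}$;
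- the **order question**, whose answers specify the relation $\rightsquigarrow$ on all observed variables.

**Theorem 6.1.** *Let $\mathcal N$ be any noise class, $\tau\in[0,1]$ and $c\in(1,\infty]$. In $\mathcal M=\mathcal M(\mathcal N,\tau,c)$:*

1. *$\mathcal M^{i\rightsquigarrow j}$ is verifiable iff $\mathcal N$ is separated.*
2. *$\mathcal M^{i\rightsquigarrow j}$ is refutable iff $\tau>0$.*
3. *The orientation question is decidable iff $\mathcal N$ is separated **or** $\tau>0$.*
4. *The ancestry question is decidable iff $\mathcal N$ is separated **and** $\tau>0$. The same holds for the order question.*
5. *All three questions are identified and decidable in the limit. None is uniformly decidable.*

*In the positive cases of (1)–(4), convergence is almost sure and the probability of ever erring is at most $\alpha$.*

*Proof of Theorem 6.1.* By Lemmas 5.1 and 5.2, for every ordered pair of distinct observed variables,
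$$P[\mathcal M^{i\rightsquigarrow j}]\cap\mathrm{cl}\,P[\mathcal M\setminus\mathcal M^{i\rightsquigarrow j}]=\varnothing\quad\text{if $\mathcal N$ is separated,}\tag{3}$$
$$P[\mathcal M\setminus\mathcal M^{i\rightsquigarrow j}]\cap\mathrm{cl}\,P[\mathcal M^{i\rightsquigarrow j}]=\varnothing\quad\text{if }\tau>0.\tag{4}$$
Lemma 2.1(1) gives sufficiency in parts (1) and (2). Either display, applied to both $(i,j)$ and $(j,i)$, gives the hypothesis of Lemma 2.1(2) for the orientation question. Two different orders disagree about some ordered pair, so the displays together give it for the order question. A method for the order question also answers the ancestry question. The last sentence of the theorem comes from Lemma 2.1.

For necessity, relabel so that $(i,j)=(1,2)$, and use Lemma 2.2. If $\mathcal N$ is not separated, the first sequence in Lemma 5.3 rules out verifiability of ancestry and decidability of the ancestry question, for every $\tau$. If $\tau=0$, Lemma 5.4(1) rules out refutability of ancestry and decidability of the ancestry question. In either case the finer order question is undecidable too. If both conditions fail, the second sequence in Lemma 5.3 rules out decidability of orientation.

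For (5), let $\mathcal M_m$ consist of the $(1/m)$-faithful models in $\mathcal M$ whose noise laws are at Lévy distance at least $1/m$ from the Gaussian laws. Every model belongs to some $\mathcal M_m$. Suppose that models $M_n\in\mathcal M_m$ share one order and that $P_{M_n}\Rightarrow P_M$, where $M\in\mathcal M$. By Lemma 5.2, each ancestral relation in that order holds in $M$. By Lemma 5.1 and translation invariance of the Lévy distance, $M$ has no others. So Lemma 2.1(3) applies to the order question, and the claim for the other two questions follows.

Finally, Lemma 5.4(2) shows that, at any fixed sample size, the worst-case probability of returning the true orientation is at most $1/2$. $\square$

Theorem 7.1 of Genin [2021] is recovered by taking $\tau=0$, $c<\infty$ and $\mathcal N$ the class of all non-Gaussian laws. That class is not separated, by Lemma 3.1(3). We can now assess the three repairs proposed there.

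*Strong faithfulness succeeds.* Any positive margin makes orientation decidable, with no further condition on the noise. It allows us to certify that one variable is not an ancestor of another. It does not by itself allow us to certify that it is one, because pure confounding remains a rival explanation.

*Bounding the noise away from Gaussianity succeeds.* This follows from Lemma 3.1(1). In fact, Lemmas 5.1 and 2.1 show that the bound is needed only for the noise terms of observed variables. The latent noise may be arbitrary, even Gaussian. The bound must also keep the noise away from constants, so a scale-free measure such as kurtosis is not enough. For example, under ordinary faithfulness, orientation is undecidable when every noise term is known to be uniform on an unknown interval.

*Excluding Gaussian components fails.* By Lemma 3.1(4), it fails even when a bound on densities keeps the noise away from constants. Lemma 3.1(2) gives a correct replacement: keep the noise away from constants, and exclude Gaussian components from all linear combinations of noise terms. For example, orientation is decidable for compactly supported noise with densities bounded by a given constant. The supports need no common bound, and this class comes arbitrarily close to Gaussian laws. So the second repair, though sufficient, is not necessary.

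The methods of Lemma 2.1 measure distances to large nonparametric sets, and we make no claim about their computational cost. Finding efficient methods with the same error guarantee remains open.

## References

M. Cai and H. Hara. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.

W. Chen, L. Peng, Z. Huang, H. Dai, Z. Hao, R. Cai, and K. Zhang. Identification of causal direction under an arbitrary number of latent confounders. arXiv:2510.22711, 2025.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

K. Genin. Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. *NeurIPS*, 2021.

K. Genin and K. T. Kelly. The topology of statistical verifiability. *TARK*, 2017.

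K. Genin and C. Mayo-Wilson. Statistical decidability in linear, non-Gaussian causal models. *NeurIPS Workshop on Causal Discovery and Causality-Inspired Machine Learning*, 2020.

K. Genin and C. Mayo-Wilson. Success concepts for causal discovery. *Behaviormetrika*, 51, 2024.

P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49, 2008.

I. A. Ibragimov. On the Skitovich–Darmois–Ramachandran theorem. *Theory of Probability and Its Applications*, 57:368–374, 2013.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

K. T. Kelly and C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. *UAI*, 2010.

Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. American Mathematical Society, 1977.

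C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

K. R. Parthasarathy. *Probability Measures on Metric Spaces*. Academic Press, 1967.

B. Ramachandran. *Advanced Theory of Characteristic Functions*. Statistical Publishing Society, 1967.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *Journal of Machine Learning Research*, 21, 2020.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

D. Schkoda, E. Robeva, and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

H. Thorisson. *Coupling, Stationarity, and Regeneration*. Springer, 2000.

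H. Whitney. Differentiable even functions. *Duke Mathematical Journal*, 10, 1943.

J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. *UAI*, 2003.

## A Appendix

*Proof of Theorem 4.1.* Notation here is local, and $C,c$ denote positive constants that may change from line to line. Let $\mathbb S$ be the unit circle, and put
$$\chi(x)=\min(1,x^2),\qquad\psi(s,x)=\frac{1-\cos sx}{\chi(x)},\qquad q(b)=\prod_{k=1}^d(a_k^\perp\cdot b).$$
Here $a_k^\perp$ is a unit vector orthogonal to $a_k$. On $\mathbb S$ we have $|q|\le1$, and $q$ vanishes exactly at the points $\pm a_k$. Quotients by $\chi$ are extended to $x=0$ by continuity.

Replace every source by its difference with an independent copy. This removes the constants $m_n$. By (F1), it suffices to prove the theorem for the new sources. All their characteristic functions are even and take values in $[0,1]$. Pad each row with zero sources, in direction $b_{n1}$, so that $j$ ranges over all positive integers.

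**Step 1: extracting a limit.** Choose $\delta\in(0,1]$ so that, after finitely many $n$ are discarded, the characteristic functions of $Y_n$ and $Y$ are at least $1/2$ on $|t|\le\delta$. Let $G_n$ and $G$ be their negative logarithms. Then $G_n\to G$ uniformly on that disc.

Each source has characteristic function at least $1/2$ on $[-\delta,\delta]$. Write $f_{nj}$ for that of $T_{nj}$, and put $g_{nj}=-\log f_{nj}$. Let $\Gamma_k$ be the corresponding negative logarithm for $S_k$. Then
$$G_n(t)=\sum_jg_{nj}(b_{nj}\cdot t),\qquad G(t)=\sum_k\Gamma_k(a_k\cdot t).$$

For $b\in\mathbb S$, the average of $1-\cos(x\,b\cdot t)$ over $|t|\le r$ is at least $c\chi(rx)$. Since $1-f_{nj}\le g_{nj}$,
$$\sum_j\mathbb E\chi(rT_{nj})\le C\sup_{|t|\le r}G_n(t)\qquad(0<r\le\delta).$$
The right side is bounded, and it tends to zero with $r$ uniformly in $n$. Hence the measures
$$\rho_n(db,dx)=\sum_j\delta_{b_{nj}}(db)\,\chi(x)\,\mathbb P(T_{nj}\in dx)$$
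on $\mathbb S\times\mathbb R$ have bounded mass and are tight. The family of all $T_{nj}$ is tight as well.

Keep the index $j=1$ fixed, and order the other indices by decreasing $\mathbb E\chi(T_{nj})$. Then $\mathbb E\chi(T_{nj})\le C/j$. Pass to a subsequence along which $\rho_n\Rightarrow\rho$ and, for each $j$, $b_{nj}\to b_j$ and $T_{nj}\Rightarrow T_j$. Comparing $\rho_n$ with its finite partial sums shows that
$$\rho=\sum_j\delta_{b_j}(db)\,\chi(x)\,\mathbb P(T_j\in dx)+\nu$$
for a finite measure $\nu\ge0$. Let $f_j$ be the characteristic function of $T_j$. Put $g_j=-\log f_j$, $u_j=1-f_j$ and $\varepsilon_j=\mathbb E\chi(T_j)$. Note that $\sum_j\varepsilon_j<\infty$.

On $[-\delta,\delta]$ we have
$$0\le g_{nj}-(1-f_{nj})\le(1-f_{nj})^2\le C/j^2.$$
Also, $\psi(s,\cdot)$ is continuous and bounded by $2$. So for continuous $w$ on $\mathbb S$, the sums $\sum_jw(b_{nj})g_{nj}(s)$ converge boundedly to the even, continuous function
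$$\begin{aligned}H_w(s)&=\int w(b)\psi(s,x)\,d\rho+\sum_jw(b_j)(g_j-u_j)(s)\\&=\int w(b)\psi(s,x)\,d\nu+\sum_jw(b_j)g_j(s).\end{aligned}\tag{5}$$

**Step 2: polynomial identities.** We claim that if $w$ is a homogeneous polynomial of even degree $m\ge2$, then
$$H_w-\sum_kw(a_k)\Gamma_k\quad\text{is a polynomial of degree less than $m$ on }(-\delta,\delta).\tag{6}$$

Let $\eta$ be smooth and even, with compact support in $(-\delta,\delta)$. Every smooth even function is a smooth function of $s^2$ [Whitney, 1943], so write $\eta(s)=\theta(s^2)$. Define
$$\Phi(t)=-\frac1\pi\int_{\mathbb R}\theta'(|t|^2+v^2)\,dv.$$
This function is smooth, with compact support in $|t|<\delta$. Polar coordinates show that its integral along any line $b\cdot t=s$, with $b\in\mathbb S$, is $\eta(s)$.

Express the operator $w(\partial)$ in the coordinates $b,b^\perp$. Terms containing a derivative along $b^\perp$ integrate to zero on each such line. Thus, for continuous $g$,
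$$\int g(b\cdot t)\,w(\partial)\Phi(t)\,dt=w(b)\int g(s)\eta^{(m)}(s)\,ds.$$
Integrate $G_n\to G$ against $w(\partial)\Phi$. It follows that the function in (6) is orthogonal to $\eta^{(m)}$. For odd $\eta$ this holds by parity. So its $m$th distributional derivative vanishes, which proves (6).

**Step 3: weighted moments.** We claim that
$$\int q(b)^2\,\frac{|x|^n}{\chi(x)}\,d\rho<\infty\qquad\text{for every }n\ge2.\tag{7}$$
Since $\rho$ is finite, it suffices to treat $n=2m$ with $m\ge2$. Constants in this step may depend on $m$, but not on $j$ or $h$. For $0<h<\delta/m$, define
$$\Delta F=\sum_{l=-m}^m(-1)^l\binom{2m}{m+l}F(lh),\qquad y(x)=\min(1,|hx|),\qquad y_j=y(T_j).$$
Then $\Delta\cos(x\,\cdot)=(2\sin(hx/2))^{2m}$. For smooth $F$, we have $|\Delta F|\le h^{2m}\sup_{|s|\le mh}|F^{(2m)}(s)|$.

We first prove that
$$|\Delta(g_j-u_j)|\le C\,\mathbb E[y_j^2]\,\mathbb E[y_j^{2m-2}].\tag{8}$$
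Expand $g_j-u_j=\sum_{k\ge2}u_j^k/k$. On $|s|\le mh$ we have $u_j\le\min(1/2,C\mathbb Ey_j^2)$. The terms with $k\ge m$ therefore contribute at most $C(\mathbb Ey_j^2)^m$. By Jensen's inequality, this is bounded as in (8).

For $2\le k<m$, the function $u_j^k$ is the expectation of
$$F(s)=\prod_{i=1}^k(1-\cos sx_i)$$
over independent copies $x_i$ of $T_j$. Label the copies so that $|x_1|$ is largest. Then
$$|\Delta F|\le C\,y(x_1)^{2m-2}y(x_2)^2.$$
If $y(x_1)=1$, this follows from $|F|\le Cy(x_2)^2$ on $|s|\le mh$. Otherwise, $h^r$ times the $r$th derivative of the $i$th factor is bounded there by $Cy(x_i)^{\max(r,2)}$, and Leibniz's rule gives the estimate. Bound its right side by the sum over all ordered pairs of distinct copies, and take expectations. This proves (8).

Put $A_j=\mathbb Ey_j^{2m}$ and $\sigma_L=\sup_j\mathbb P(|T_j|>L)$. By tightness, $\sigma_L\to0$ as $L\to\infty$. For $L\ge1$, Hölder's inequality gives
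$$\mathbb Ey_j^2\le h^2L^2\varepsilon_j+\sigma_L^{1-1/m}A_j^{1/m},\qquad\mathbb Ey_j^{2m-2}\le A_j^{1-1/m}.$$
Given $\vartheta>0$, choose $L$ large and apply Young's inequality in (8). Since $\varepsilon_j\le1$, we obtain
$$|\Delta(g_j-u_j)|\le\vartheta A_j+C_\vartheta h^{2m}\varepsilon_j.$$

Let $I(h)=\int q^2y(x)^{2m}\chi(x)^{-1}d\rho$. It is finite, nondecreasing in $h$, and at least $\sum_jq(b_j)^2A_j$. By (6), $H_{q^2}$ is a polynomial, so $|\Delta H_{q^2}|\le Ch^{2m}$. Applying $\Delta$ to the first line of (5) now yields
$$\int q^2\,\frac{(2\sin(hx/2))^{2m}}{\chi(x)}\,d\rho\le\vartheta I(h)+C_\vartheta h^{2m}.$$
Average this inequality over step sizes $h'\in(0,h)$. The average of $(2\sin(h'x/2))^{2m}$ is at least $c\min(1,|hx|)^{2m}$. Hence $cI(h)\le\vartheta I(h)+C_\vartheta h^{2m}$. Taking $\vartheta=c/2$ gives $I(h)\le Ch^{2m}$. Divide by $h^{2m}$ and let $h\downarrow0$. Monotone convergence proves (7).

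**Step 4: a variable with vanishing cumulants.** By (7), $T_j$ has all moments whenever $q(b_j)\ne0$. Write $\kappa_n$ for the $n$th cumulant. For even $n\ge2$ and Borel $v$ on $\mathbb S$ with $|v|\le Cq^2$, define
$$\kappa_n[v]=\sum_{j:\,q(b_j)\ne0}v(b_j)\kappa_n(T_j)+\int v(b)\frac{x^n}{\chi(x)}\,d\nu.$$

Since $f_j\ge1/2$, for every $n\ge1$ we have, on $[-\delta,\delta]$,
$$|g_j^{(n)}|\le C_n\mathbb E|T_j|^{\max(n,2)},\qquad|\partial_s^n\psi(s,x)|\le|x|^{\max(n,2)}/\chi(x).$$
So (7) permits termwise differentiation of the second line of (5) whenever $q^2$ divides $w$. For even $n$ this gives $H_w^{(n)}(0)=-(-1)^{n/2}\kappa_n[w]$. By (6),
$$\kappa_n[w]=0\quad\text{if $w$ is homogeneous of even degree at most $n$ and divisible by $q^2$.}\tag{9}$$

Set $D=4d$ and $\ell=|q|^{2/D}$ on $\mathbb S$. Then $0\le\ell\le1$ and $\ell^D=q^2$. For $n\ge2$,
$$|\ell x|^n\le\chi(x)+q^2|x|^{n+D}.$$
Hence $\int|\ell x|^n\chi^{-1}d\rho<\infty$.

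Take the $T_j$ independent. Let $Z$ be independent of them and infinitely divisible, with characteristic function $\exp\big(-\int\psi(\ell(b)s,x)\,d\nu\big)$. Its Lévy measure has finite moments of every order $n\ge2$, so $Z$ has all moments. Define the symmetric variable
$$S=Z+\sum_j\ell(b_j)T_j.$$
The series converges in $L^2$. The cumulants of its partial sums converge, because $|\kappa_n(U)|\le C_n\mathbb E|U|^n$. Their moments of each order are therefore bounded, and by uniform integrability they converge to those of $S$.

It follows that $\kappa_n(S)=\kappa_n[\ell^n]$ for even $n\ge D$. Since $\ell^{DN}=q^{2N}$, which has degree $2dN\le DN$, (9) gives
$$\kappa_{DN}(S)=0\qquad(N=1,2,\dots).$$
Let $\Lambda(z)=\sum_n\mathbb E[S^n]z^n/n!$. We have shown that, as formal power series,
$$\prod_{\zeta^D=1}\Lambda(\zeta z)=1.\tag{10}$$

**Step 5: $\Lambda$ has positive radius of convergence.** Put $\alpha_k=\mathbb E|S|^k/k!$ and $E_N(x)=\sum_{k=1}^{DN}\alpha_kx^k$ for $x\ge0$. In the coefficient of $z^{Dl}$ in (10), the terms using only one nonconstant factor sum to $D\alpha_{Dl}$. Bounding the remaining terms in absolute value gives
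$$D\sum_{l=1}^N\alpha_{Dl}x^{Dl}\le(1+E_N(x))^D-1-DE_N(x).$$
For $l\ge1$, $Dl<k<D(l+1)$ and $y\ge0$,
$$\frac{y^k}{k!}\le2^D\frac{y^{Dl}}{(Dl)!}+\frac{y^{D(l+1)}}{(D(l+1))!}.$$
Indeed, in this range the ratios of successive terms are at most $2$ if $y\le D(l+1)$, and at least $1$ otherwise. Apply this with $y=x|S|$ and take expectations. The terms with $k<D$ contribute at most $Cx$ when $x\le1$. So there is $C\ge1$, independent of $N$, such that
$$E_N(x)\le Cx+CE_N(x)^2\qquad\text{whenever }x\le1\text{ and }E_N(x)\le1.$$
For $x\le1/(8C^2)$, this excludes the value $E_N(x)=1/(2C)$. Since $E_N$ is continuous and $E_N(0)=0$, it stays below $1/(2C)$ on that interval. Let $N\to\infty$.

Thus $\Lambda$ has radius of convergence $R\in(0,\infty]$. The formula $\Lambda(z)=\mathbb Ee^{zS}$ extends it analytically to the strip $|\operatorname{Re}z|<R$. Identity (10) holds on the disc $|z|<R$, so $\Lambda$ has no zeros there.

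**Step 6: $R=\infty$.** Suppose $R<\infty$. Let $\Omega$ be the set of $D$th roots of unity other than $\pm1$. The function $\Pi(z)=\prod_{\zeta\in\Omega}\Lambda(\zeta z)$ is analytic near $z=R$, and $\Lambda^2\Pi=1$ on the disc.

If $\Pi(R)\ne0$, a square root of $1/\Pi$ would continue $\Lambda$ analytically across $R$. That contradicts Pringsheim's theorem, by which a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. Hence $\Pi(R)=0$, and
$$\Lambda(s)\to\infty\quad\text{as }s\uparrow R.\tag{11}$$
We will contradict (11) using further instances of (9).

Let $\Lambda_j(z)=\mathbb Ee^{z\ell(b_j)T_j}$. It is an analytic factor of $\Lambda$ on the strip. So it has no zeros in the disc, and has an analytic logarithm $K_j$ there with $K_j(0)=0$. For bounded Borel $v:\mathbb S\to\mathbb C$, put
$$K[v](z)=\sum_jv(b_j)K_j(z)+\int v(b)\,\frac{\cosh(z\ell(b)x)-1}{\chi(x)}\,d\nu.$$
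For real $s\in[0,R)$ and $v\ge0$, every term is nonnegative. Moreover, $K[1](s)=\log\Lambda(s)$. For the integral, this uses the exponential moment formula for infinitely divisible laws [Sato, 1999, Theorem 25.17]. For the series, Fatou's lemma gives one inequality and Jensen's inequality gives the other.

We next check convergence off the real axis. For $0<r<R$, let
$$Q_r=\{z:|z|<R,\ |\operatorname{Re}z|\le r\}.$$
On $Q_r$ we have $|\cosh(zx)-1|\le C_r(\cosh(rx)-1)$ for all real $x$. Since $K[1](r)<\infty$, the integral in $K[v]$ is uniformly dominated on $Q_r$, and $\sum_j\sup_{Q_r}|\Lambda_j-1|<\infty$.

Choose $J(r)$ so that $|\Lambda_j-1|\le1/2$ on $Q_r$ for $j>J(r)$. The set $Q_r$ is convex and contains zero, so for these $j$ the function $K_j$ is the principal logarithm there. Therefore
$$\sum_{j>J(r)}\sup_{Q_r}|K_j|<\infty.\tag{12}$$
In particular, $K[v]$ is even and analytic on the disc. For even $n\ge D$, its $n$th derivative at zero is $\kappa_n[v\ell^n]$.

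Fix $r$ with $R\cos(2\pi/D)<r<R$, and consider the finite set
$$F=\{b_j:j\le J(r),\ q(b_j)\ne0\}.$$
Note that $K_j=0$ when $q(b_j)=0$. Hence, by (12), *$K[v]$ is bounded on $Q_r$ whenever $v$ vanishes on $F$.*

Put $v_0=1$. For $1\le k<D/2$, choose a real homogeneous polynomial $p_k$ with $p_k^2=\ell^{2k-D}$ on $F$. Since $\ell$ is even, Lagrange interpolation at one representative of each direction in $F$ provides one. Put $v_k=p_k^2\ell^{D-2k}$. Each $v_k$ is bounded and nonnegative on $\mathbb S$, and equals $1$ on $F$.

For $k\ge1$ and $n=DN+2k$,
$$v_k\ell^n=p_k^2\,q^{2N+2}.$$
The right side has degree $2\deg p_k+2d(N+1)$. Since $D=4d$, this is at most $n$ for large $N$. By (9), all but finitely many Taylor coefficients of $K[v_k]$ of order congruent to $2k$ modulo $D$ vanish. For $k=0$ this was shown in Step 4. Consequently, for each $0\le k<D/2$,
$$\sum_{\zeta^D=1}\zeta^{-2k}K[v_k](\zeta z)$$
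is a polynomial. Summing over $k$, we find that
$$2\sum_kK[v_k](s)+\sum_{\zeta\in\Omega}K\Big[\sum_k\zeta^{-2k}v_k\Big](\zeta s)$$
is bounded for $0\le s<R$.

For $\zeta\in\Omega$, the inner weight takes the value $\sum_{k=0}^{D/2-1}\zeta^{-2k}=0$ on $F$, and $\zeta s\in Q_r$. So the sum over $\Omega$ is bounded. The first term is therefore bounded too. But it is at least $2K[1](s)=2\log\Lambda(s)$, contradicting (11).

**Step 7: $S$ is Gaussian.** Now $\Lambda=e^K$, where $K$ is even and entire with $K(0)=0$. On $[0,\infty)$ it is nonnegative and nondecreasing. Also
$$\operatorname{Re}K(z)\le K(\operatorname{Re}z),\qquad\sum_{\zeta^D=1}K(\zeta z)=0.$$
Fix $\beta$ with $\cos(2\pi/D)<\beta<1$. For $r>0$, the function $V_r(z)=K(\beta r)-\operatorname{Re}K(rz)$ is nonnegative and harmonic on the strip $|\operatorname{Re}z|<\beta$. This strip contains $0$ and $\Omega$. Harnack's inequality gives a constant $C$, independent of $r$, such that
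$$2K(r)=-\sum_{\zeta\in\Omega}\operatorname{Re}K(\zeta r)\le\sum_{\zeta\in\Omega}V_r(\zeta)\le CV_r(0)=CK(\beta r).$$
Iteration shows that $K(r)$ grows at most polynomially. Since $\operatorname{Re}K(z)\le K(|z|)$, the Borel–Carathéodory inequality shows that $K$ is a polynomial.

By (F2), $S$ is Gaussian. By (F1), so are $Z$ and each $\ell(b_j)T_j$. In particular, the Lévy measure of $Z$ vanishes. We conclude that
$$T_j\text{ is Gaussian whenever }q(b_j)\ne0,\qquad\nu\{(b,x):q(b)\ne0,\ x\ne0\}=0.\tag{13}$$

**Step 8: conclusion.** In part (1), $b_1=b$ satisfies $q(b)\ne0$, and $T_1$ is the symmetrization of $T$. So (13) and (F1) show that $T$ is Gaussian.

In part (2), no $b_j$ equals $\pm a_1$, and $\nu$ gives no mass to $b=\pm a_1$. Take
$$w(b)=|b|^2\prod_{k\ge2}(a_k^\perp\cdot b)^2.$$
Only directions with $q(b)\ne0$ then contribute to the second line of (5). By (13), $H_w(s)$ is a multiple of $s^2$. Since $w(a_k)=0$ for $k\ge2$ and $w(a_1)\ne0$, (6) shows that $\Gamma_1$ is a polynomial near zero. By (F2), the symmetrization of $S_1$ is Gaussian, and by (F1) so is $S_1$. $\square$
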